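\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title[The BBP transition for data-dependent weights]{The BBP transition for a sample covariance matrix with data-dependent weights}
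\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the largest eigenvalues of $M_N=\frac1N\sum_{i=1}^N w_iY_iY_i^\top$, where the pairs $(w_i,Y_i)$ are i.i.d., $Y_i\in\R^p$, and $p/N$ has a positive finite limit. The weight $w_i$ is bounded and nonnegative, and may depend on $Y_i$ in an arbitrary way. The upper edge of the associated Marchenko--Pastur law is assumed to be regular. For standard Gaussian vectors, we find all possible limit laws at this edge, after an explicit random centering: they are the Airy process and its critical Baik--Ben Arous--P\'ech\'e deformations, with explicit parameters. In the same setting, a weighting can create $k$ outliers above the edge if and only if $\lim p/N<\E(\chi_k^2/k-1)_+^2$. Finally, we locate the largest eigenvalues to first order for vectors with i.i.d.\ sub-Gaussian coordinates.
\end{abstract}
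\maketitle

\section{Model and results}

The upper edge of a Wishart matrix undergoes a phase transition when a few population eigenvalues are increased. Baik, Ben Arous and P\'ech\'e \cite{BBP} discovered this in the complex case, and Bloemendal and Vir\'ag \cite{BV} obtained the critical laws in the real case. Without spikes, the Tracy--Widom law holds for general populations \cite{LS,KY}. For vectors with dependent coordinates and concentrated quadratic forms, local laws were recently proved in \cite{FMPW,MaMi} and the Tracy--Widom law in \cite{CL,MYZ}.

P\'ech\'e \cite{P} considers another kind of dependence, in which each vector $Y_i$ carries a weight $w_i=\phi(Y_i)$. She proves that the limiting spectral distribution is the same as for independent weights. When $Y_i$ is Gaussian and $w_i=g(|\pi Y_i|^2/k)$, with $\pi$ a projector of fixed rank $k$, she shows that the weighting can produce outliers, and that this requires $kp/N<2$. The threshold case is left open. Weights depending on a fixed number of Gaussian coordinates also appear in spectral estimation, where the outliers have been located to first order, also for signed or matrix weights \cite{LL,MoMo,KZM,KMP}. These works rely on the independence of the weights from all remaining coordinates, and they do not describe fluctuations. The results of \cite{CL,MYZ} do not apply either: they exclude critical spikes and need the norm of $\sqrt{w_i}\,Y_i$ to concentrate.

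In this article we describe the upper edge, including the critical window, with no assumption on how $w_i$ depends on $Y_i$. Let
$$M_N=\frac1N\sum_{i=1}^Nw_iY_iY_i^\top,$$
with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, where the $(w_i,Y_i)$ are i.i.d.\ copies of a pair $(w,Y)$ whose law may change with $N$. Set $\gamma=p/N$, $w_+=\operatorname{ess\,sup}w$ and, for $0<s<1/(\gamma w_+)$,
$$v_s=\frac{sw}{1-\gamma sw},\qquad z(s)=\frac{1+\E v_s}{s},\qquad \rho(s)=\frac1s\,\E[v_sYY^\top].$$

\begin{assumption}\label{ass:gauss}\leavevmode
\begin{enumerate}
\item $Y\sim\mathcal N(0,I_p)$.
\item $N,p\to\infty$ and $\gamma\to\gamma_\infty\in(0,\infty)$.
\item $w\ge0$, and for a fixed $\tau>0$ we have $\tau\le w_+\le1/\tau$ and there is $s_*>0$ with
$$\gamma\,\E v_{s_*}^2=1,\qquad \gamma s_*w_+\le1-\tau .$$
\end{enumerate}
\end{assumption}

Item (3) concerns only the marginal law of $w$. It is the usual regularity condition for the upper edge $z_*=z(s_*)=\min z$ of the Marchenko--Pastur law. It holds, for instance, when $w$ is the indicator of any event whose probability is bounded below. See \cite{BBCR} for the different behavior at irregular edges.

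Write $v=v_{s_*}$ and define
$$K=\E[v\,(YY^\top-I)],\quad \Sigma=\gamma\,\E[v^2YY^\top],\quad \beta=(1+\gamma^2\E v^3)^{1/3},\quad\sigma=\frac\beta{s_*}.$$
Let $\omega_{1,N}\le\omega_{2,N}\le\cdots$ be the eigenvalues of the deterministic matrix
$$\beta p^{1/3}\,\Sigma^{-1/2}(I-K)\Sigma^{-1/2}.$$
The eigenvalues of $M_N$ will be centered at the random point
$$E_N=\frac1{s_*}+\frac1N\sum_{i=1}^N\frac{w_i|Y_i|^2}{p-\gamma s_*w_i|Y_i|^2}.$$

We recall the limit laws. Fix $\omega\in\R^r$. Consider the sample covariance matrix of $N$ centered real Gaussian vectors whose covariance has $p-r$ eigenvalues equal to $1$, the others being
\begin{equation}\label{eq:spike}
l_j=1+\sqrt\gamma-\sqrt\gamma\,(1+\sqrt\gamma)^{2/3}p^{-1/3}\omega_j,\qquad j\le r.
\end{equation}
Center its eigenvalues at $(1+\sqrt\gamma)^2$ and divide by $\sqrt\gamma(1+\sqrt\gamma)^{4/3}p^{-2/3}$. By \cite[Theorem 1.3]{BV}, the resulting decreasing sequence converges in finite-dimensional distributions to a limit $\cA(\omega)$ which depends only on $\omega$. For $r=0$ the limit $\cA(\emptyset)$ is the Airy$_1$ point process, whose first point has the Tracy--Widom law.

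Our main result is the following.

\begin{theorem}\label{thm:gauss}
Let Assumption \ref{ass:gauss} hold, and suppose that $\omega_{j,N}\to\omega_j\in[-\infty,+\infty]$ for every $j$. Let $q$ be the number of $\omega_j$ equal to $-\infty$, and $r$ the number of finite $\omega_j$. Then $q+r<\infty$ and, in finite-dimensional distributions,
$$\Big(\frac{p^{2/3}}{\sigma}\,(\lambda_{q+j}-E_N)\Big)_{j\ge1}\ \Longrightarrow\ \cA(\omega_{q+1},\dots,\omega_{q+r}).$$
For $j\le q$, $p^{2/3}(\lambda_j-E_N)\to+\infty$ in probability.
\end{theorem}

\begin{remark}
The $\omega_{j,N}$ always converge along subsequences, so Theorem \ref{thm:gauss} lists all the limit laws allowed by Assumption \ref{ass:gauss}. If the largest eigenvalue of $K$ stays below $1-c$, the limit for $\lambda_1$ is Tracy--Widom. The weight may use extra randomness. The theorem therefore gives the critical window of the spectral estimators of \cite{LL,MoMo,KZM} when the preprocessing satisfies item (3).
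\end{remark}

\begin{remark}
Let $w=g(|\pi Y|^2/k)$ satisfy item (3). Then $K=\kappa\pi$ with $\kappa=\E[v(|\pi Y|^2/k-1)]$. For fixed $k$ and $\kappa=1+o(N^{-1/3})$, which is the threshold case of \cite{P}, the limit is $\cA(0,\dots,0)$ with $k$ zeros. For $k\to\infty$ we have $\kappa\to0$, and the limit is Airy$_1$. The rank then appears in the centering, since
$$E_N=\frac1{s_*}+\frac1N\sum_i\frac{w_i}{1-\gamma s_*w_i}+\frac{\E[v(1+\gamma v)(|Y|^2-p)]}{p\,s_*}+O_P(N^{-1}).$$
If $g$ takes two values and jumps at $1$, the third term has exact order $\sqrt k/N$. It reaches the Tracy--Widom scale at $k\asymp N^{2/3}$.
\end{remark}

We next ask how many outliers a weighting can create. Define
$$\gamma_k^*=\E\big(\chi_k^2/k-1\big)_+^2 .$$
One finds $\gamma_1^*\approx1.6025$ and $\gamma_2^*=2/e$, and $k\gamma_k^*\to1$ by the central limit theorem.

\begin{theorem}\label{thm:count}
Fix $k\ge1$.
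\begin{enumerate}
\item[(i)] If $\gamma_\infty\ge\gamma_k^*$, then $\lambda_k-z_*\to0$ in probability for every weighting satisfying Assumption \ref{ass:gauss}. If $\gamma_\infty>\gamma_1^*$, Theorem \ref{thm:gauss} applies to every such weighting with $q=r=0$.
\item[(ii)] If $\gamma_\infty<\gamma_k^*$, there is a continuous $g$, with values in a compact subset of $(0,\infty)$, such that the weight $g(|\pi Y|^2/k)$ with $\pi$ of rank $k$ satisfies Assumption \ref{ass:gauss} and $\Prob(\lambda_k>z_*+c)\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

The radial weights of \cite{P} are thus extremal. When $p/N$ is small, the maximal number of outliers above the edge is asymptotic to $N/p$.

Our last result locates the outliers and does not need Gaussian vectors.

\begin{assumption}\label{ass:uni}
The coordinates of $Y$ are i.i.d., centered, of variance $1$, and sub-Gaussian uniformly in $N$. Items (2) and (3) of Assumption \ref{ass:gauss} hold.
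\end{assumption}

\begin{theorem}\label{thm:uni}
Let Assumption \ref{ass:uni} hold, and let $\rho_1(s)\ge\rho_2(s)\ge\cdots$ be the eigenvalues of $\rho(s)$. For each fixed $j$,
$$\lambda_j-\min_{0<s\le s_*}\max\{z(s),\rho_j(s)\}\longrightarrow0\quad\text{in probability.}$$
\end{theorem}

For Gaussian vectors and finitely many relevant coordinates, this formula goes back to \cite{LL,KZM}. We do not treat signed weights, inner edges, the fluctuations of the first $q$ eigenvalues, or edge fluctuations for non-Gaussian vectors.

Section \ref{sec:gauss} reduces Theorem \ref{thm:gauss} to a perturbation of fixed rank $k$. In place of the resampling of radii used in \cite{P}, we move each vector by $O(\log N)$ so that all but $k$ of its coordinates become independent of its rounded weight. The displacement is an unknown function of the vector, and we control its effect by a variance inequality on the orthogonal group. Section \ref{sec:fixed} treats the fixed rank problem and proves Theorem \ref{thm:count}. Section \ref{sec:uni} proves Theorem \ref{thm:uni} and uses none of the lemmas or propositions that precede it.

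\subsection*{Notation}
We set $L=\log N$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-l})$ for all $l$. We write $X\lesssim X'$ if $\Prob(|X|\le L^CX')\to1$ for some $C$. For symmetric $A$, $n_-(A)$ is the number of negative eigenvalues and $\#(A,t)$ is the number of eigenvalues above $t$. For invertible $A$, taking Schur complements gives
\begin{equation}\label{eq:inertia}
n_-(A-BB^\top)=n_-(A)+n_-(I-B^\top A^{-1}B).
\end{equation}
Item (3) implies $s_*\asymp1$ and $0\le v\le C$.

\section{Proof of Theorem \ref{thm:gauss}}\label{sec:gauss}

Since $\gamma v^2$ is a bounded probability density, $c\preceq\Sigma\preceq C$. Since $\operatorname{Var}(Y^\top BY)=2\|B\|_\HS^2$ for symmetric $B$, Cauchy--Schwarz gives $\|K\|_\HS^2\le2/\gamma$. Fix an integer $k>8/\gamma_\infty$ and put $n=p-k$. We rotate $\R^p$ so that $K$ is diagonal with decreasing entries, and write $Y=(X,Z)\in\R^k\times\R^n$. Then
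\begin{equation}\label{eq:split}
\E[vZX^\top]=0,\qquad \E[v(ZZ^\top-I)]\preceq\tfrac12 .
\end{equation}

\subsection{The reference model}
Let $u_1,\dots,u_N\ge0$ be deterministic weights whose empirical law satisfies item (3) with the ratio $\hat\gamma=n/N$. Denote by $\hat z,\hat s,\hat E,\hat\beta,\hat\sigma$ the corresponding $z,s_*,z_*,\beta,\sigma$. For a deterministic $N\times k$ matrix $x$ with rows $x_i^\top$, put
$$\Pi_i=\frac1{\hat E(1-\hat\gamma\hat su_i)},\qquad \hat\Sigma=\hat\gamma\hat s^2\sum_i\frac{u_ix_ix_i^\top}{(1-\hat\gamma\hat su_i)^2},$$
$$\hat\Omega=\hat\beta n^{1/3}\hat s\hat E\;\hat\Sigma^{-1/2}\Big(I-\sum_i\Pi_ix_ix_i^\top\Big)\hat\Sigma^{-1/2}.$$
We call $(u,x)$ \emph{regular} if, in addition, $\max|x_i|\le CL/\sqrt N$, $\sum|x_i|^4\le C/N$ and $\hat\Sigma\succeq c$. Let $G=[g_1,\dots,g_N]$ be an $n\times N$ standard Gaussian matrix, $U=\diag(u_i)$, and
$$\cG=\tfrac1NU^{1/2}G^\top GU^{1/2}.$$
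The next proposition is proved in Section \ref{sec:fixed}.

\begin{proposition}\label{prop:fixed}
Suppose that $(u,x)$ is regular and that the ordered eigenvalues of $\hat\Omega$ tend to $\omega_1,\dots,\omega_k\in[-\infty,\infty]$. Then the conclusion of Theorem \ref{thm:gauss} holds for $\cG+xx^\top$, with $(n,\hat E,\hat\sigma)$ in place of $(p,E_N,\sigma)$.
\end{proposition}

We recall the known facts about $\cG$. Let $m_N(\zeta)=\frac1n\tr(\frac1NGUG^\top-\zeta)^{-1}$, and let $m(\zeta)\in\C^+$ solve $\hat z(-m)=\zeta$. The function $\hat z$ is analytic and bounded in a fixed disc around $\hat s$, with $\hat z'(\hat s)=0$ and $\hat z''(\hat s)=2\hat\sigma^3\asymp1$. Hence
\begin{equation}\label{eq:sqrt}
m(\zeta)=-\hat s+\hat\sigma^{-3/2}(\zeta-\hat E)^{1/2}+O(|\zeta-\hat E|),
\end{equation}
and the edge $\hat E$ is regular in the sense of \cite{KY}. By \cite[Theorem 3.14 and Corollary 3.19(i)]{KY}, the latter based on \cite{LS}, the following holds for every $\epsilon>0$.
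\begin{enumerate}
\item[(K1)] For $|\zeta-\hat E|\le c$ and $\eta=\Imag\zeta\ge N^{-1+\epsilon}$, w.o.p.\ $|m_N-m|\le N^\epsilon/(N\eta)$ and
$$\max_i\Big|(\zeta-\cG)^{-1}_{ii}-\frac1{\zeta(1+\hat\gamma mu_i)}\Big|\le N^\epsilon\Big(\sqrt{\frac{\Imag m}{N\eta}}+\frac1{N\eta}\Big).$$
\item[(K2)] W.o.p., for $j\le cN$, $\lambda_j(\cG)$ is within $N^{-2/3+\epsilon}$ of a deterministic point $e_j$ with $\hat E-e_j\asymp(j/N)^{2/3}$.
\item[(K3)] The points $\chi_j=n^{2/3}(\lambda_j(\cG)-\hat E)/\hat\sigma$ converge to $\cA(\emptyset)$.
\end{enumerate}

\subsection{The coupling}
Let $\bar w$ be $w$ rounded down to $N^{-2}\mathbb Z$. Let $\bar X$ be $X\mathbf 1_{|X|\le L}$ rounded to $N^{-2}\mathbb Z^k$. The \emph{label} $\xi=(\bar w,\bar X)$ takes at most $N^C$ values. (Conditioning on discretized norms plays a similar role in \cite{MYZ}.)

\begin{lemma}
On an enlarged probability space there is $g\sim\mathcal N(0,I_n)$, independent of $\xi$, such that $|Z-g|\le L$ w.o.p.
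\end{lemma}

\begin{proof}
Let $\delta=\exp(-L^{3/2})$ and let $\mathsf P$ be the standard Gaussian measure. Fix a label of probability at least $\delta$. The conditional law $\mathsf Q$ of $Z$ satisfies $\mathsf Q\le\mathsf P/\delta$. For a closed set $F$ with closed $L$-neighborhood $F^L$, Gaussian concentration gives $\mathsf P(F)(1-\mathsf P(F^L))\le e^{-L^2/4}$. If $\mathsf Q(F)>\delta$, then $\mathsf P(F)>\delta^2$ and so $\mathsf P(F^L)\ge1-\delta$. In all cases $\mathsf Q(F)\le\mathsf P(F^L)+\delta$. By Strassen's theorem \cite{St}, this inequality provides a coupling of $\mathsf Q$ and $\mathsf P$ in which the distance exceeds $L$ with probability at most $\delta$. The other labels have total probability at most $N^C\delta$, and for them we draw $g$ independently.
\end{proof}

Put $\theta=g/|g|$. Let $\bar Z=Z$ if $|Z-\sqrt n\theta|\le2L$, and $\bar Z=\sqrt n\theta$ otherwise. Let $R'=|g|$ if $\big||g|-\sqrt n\big|\le L$, and $R'=\sqrt n$ otherwise. Define
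$$R=\E[\langle\bar Z,\theta\rangle\mid\xi],\quad R_0=\E R',\quad d=\frac{\bar Z}R-\theta,\quad d'=\Big(\frac{R'}{R_0}-1\Big)\theta .$$
Then $R=\sqrt n+O(L)$ and $R_0^2=n+O(1)$. Both $d$ and $d'$ have norm at most $CL/\sqrt N$, and both $\langle d,\theta\rangle$ and $\langle d',\theta\rangle$ are centered given $\xi$.

We perform this construction independently for each $i$. Let $\Theta,D,D'$ be the matrices with columns $\theta_i,d_i,d_i'$, and let $\mu$ have columns $\mu_i=\E[d_i\mid\xi_i]$. Set
$$u_i=\bar w_i\frac{R_i^2}{R_0^2},\qquad x_i=\sqrt{\frac{\bar w_i}N}\,\bar X_i,\qquad a_i=\sqrt{\frac{\bar w_i}N}\,R_i,\qquad A=\diag(a_i).$$
These depend only on the labels. Finally, define
$$\cS_D=A(\Theta+D)^\top(\Theta+D)A,\qquad \Gamma=\Theta^\top\Theta,\qquad \cS=A\Gamma A .$$
W.o.p., $\cS_{D'}=\cG$, and the largest eigenvalues of $M_N$ and of $\cS_D+xx^\top$ differ by $O(1/N)$. We will compare both $\cS_D$ and $\cS_{D'}$ with $\cS$.

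\begin{lemma}\label{lem:labels}
With probability tending to $1$, $(u,x)$ is regular. Moreover:
\begin{enumerate}
\item[(a)] $\omega_j=+\infty$ for $j>k$, and the eigenvalues of $\hat\Omega$ tend in probability to $\omega_1,\dots,\omega_k$;
\item[(b)] $\hat\sigma-\sigma\lesssim N^{-1/2}$ and $\hat E-E_N\lesssim N^{-1}$;
\item[(c)] $\|\sum_i\Pi_ia_i\mu_ix_i^\top\|_\HS\lesssim N^{-1/2}$;
\item[(d)] with probability tending to $1$, $\cS_{(1+L^{-2})D}\preceq\hat E+N^{-1/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $u_i=w_i+O(L/\sqrt N)$. By Chebyshev's inequality, $\hat z(s_*)-z_*$ and $\hat z'(s_*)$ are $\lesssim N^{-1/2}$. As $\hat z''\asymp1$ near $s_*$, we get $\hat s-s_*\lesssim N^{-1/2}$ and $\hat E-\hat z(s_*)\lesssim N^{-1}$. Let $K_X,\Sigma_X$ be the upper left $k\times k$ blocks of $K,\Sigma$. In the same way,
$$\hat\sigma-\sigma,\qquad \|\hat\Sigma-\Sigma_X\|,\qquad \Big\|\hat s\hat E\Big(I-\sum_i\Pi_ix_ix_i^\top\Big)-(I-K_X)\Big\|$$
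are all $\lesssim N^{-1/2}$. Regularity follows, with the law of large numbers for $\sum|x_i|^4$.

(a) For fixed $t$, the number of $\omega_{j,N}$ below $t$ is $n_-(I-K-t\beta^{-1}p^{-1/3}\Sigma)$. By \eqref{eq:split}, the lower right block of this matrix is at least $1/4$ and its off-diagonal block is $O(N^{-1/3})$. The number therefore equals
$$n_-\big(I-K_X-t\beta^{-1}p^{-1/3}\Sigma_X+O(N^{-2/3})\big)\le k.$$
The number of eigenvalues of $\hat\Omega$ below $t$ has the same form, with an error of norm $\lesssim N^{-1/2}$. Since $\Sigma_X\succeq c$, both errors are absorbed by changing $t$ by $o(1)$.

(b) W.o.p., $w_i|Y_i|^2/p=u_i(1+2\langle d_i,\theta_i\rangle)+O(L^2/N)$. Given the labels, the $\langle d_i,\theta_i\rangle$ are independent, centered and $O(L/\sqrt N)$. A Taylor expansion gives $E_N-\hat z(s_*)\lesssim N^{-1}$.

(c) We have $R_i\mu_i=\E[\bar Z_i\mid\xi_i]$, which has norm at most $2L$. Let $\bar v_i$ be $v$ evaluated at $\bar w_i$. Up to an error $\lesssim N^{-1/2}$, the sum in (c) is
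$$\frac1{Ns_*z_*}\sum_i\bar v_i\,\E[\bar Z_i\mid\xi_i]\,\bar X_i^\top .$$
The summands are i.i.d.\ of norm $O(L^2)$, and their mean is $O(1/N)$ by \eqref{eq:split}.

(d) Put $y=Z+L^{-2}Rd$, so that $|y-Z|\le4/L$. Then $y$ inherits the bound \eqref{eq:qf} below from $Z$, and $\E[v(yy^\top-I)]\preceq3/4$ by \eqref{eq:split}. Lemma \ref{lem:barrier} gives $\frac1N\sum\bar w_iy_iy_i^\top\preceq z_*+CN^{-1/7}$ with probability tending to $1$. W.o.p.\ this matrix has the same nonzero eigenvalues as $\cS_{(1+L^{-2})D}$.
\end{proof}

\subsection{A variance inequality}
The next lemma shows that, even given the Gram matrix $\Gamma$, the displacements behave in $L^2$ like independent vectors. Inequality \eqref{eq:var1} is a variance form of the Brascamp--Lieb inequalities of \cite{CLL,BCLM} and uses the same gradient estimate. We need its extension \eqref{eq:var2}.

\begin{lemma}\label{lem:var}
Let $(\theta_i,d_i)$ be independent pairs with $\theta_i$ uniform on $\mathbb S^{n-1}$, $|d_i|\le\ell$ and $\E\langle d_i,\theta_i\rangle=0$. Put $\mu=\E D$. For $\Gamma$-measurable vectors $b,b'\in\R^N$,
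\begin{align}
\E\big[|Db|^2\mid\Gamma\big]&\le C\|\Gamma\|\big(\ell^2|b|^2+|\mu b|^2\big),\label{eq:var1}\\
\E\big[\langle\Theta b',Db\rangle^2\mid\Gamma\big]&\le C\|\Gamma\|^2\Big(\frac{|b'|^2}n\big(\ell^2|b|^2+|\mu b|^2\big)+\ell^2\sum_ib_i^2(\Gamma b')_i^2\Big).\label{eq:var2}
\end{align}
\end{lemma}

\begin{proof}
Put $e=\Theta b'$, so that $|e|^2\le\|\Gamma\||b'|^2$. Given $\Gamma$, the direction of $e$ is uniform, so $\E[\langle e,\mu b\rangle^2\mid\Gamma]=|e|^2|\mu b|^2/n$. Subtracting $\mu$ from $D$ and doubling $\ell$, we may assume $\mu=0$. Given $(\Gamma,\theta_i,d_i)$, the component of $e$ orthogonal to $\theta_i$ has a uniform direction in $\theta_i^\perp$. Therefore
\begin{equation}\label{eq:diag}
\E[\langle e,d_i\rangle^2\mid\Gamma]\le\ell^2\big((\Gamma b')_i^2+|e|^2/(n-1)\big).
\end{equation}
The vectors $d_i-\E[d_i\mid\theta_i]$ are independent and centered given $\Theta$. They contribute only diagonal terms, which obey the required bounds by \eqref{eq:diag}. We may thus assume $d_i=f_i(\theta_i)$.

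Now fix $\Theta$ and replace it by $O\Theta$, with $O$ Haar distributed on $SO(n)$. Let $\|\cdot\|_2$ be the norm of $L^2(SO(n))$. Let $\nabla$ be the gradient along the rotations in the coordinate planes. The associated Laplacian commutes with left and right translations, and its smallest nonzero eigenvalue is $n-1$. The gradient of a smooth function of $O\theta_i$ has the form $\nu_i\wedge O\theta_i$ with $\nu_i\perp O\theta_i$, and has norm $|\nu_i|$. For any such vectors,
\begin{equation}\label{eq:wedge}
\Big|\sum_ib_i\,\nu_i\wedge O\theta_i\Big|^2\le2\Big\|\sum_ib_i\nu_i(O\theta_i)^\top\Big\|_\HS^2\le2\|\Gamma\|\sum_ib_i^2|\nu_i|^2.
\end{equation}
An eigenfunction $F$ with eigenvalue $\lambda$ satisfies $\|\nabla F\|_2^2=\lambda\|F\|_2^2$. So if $\varphi_1,\dots,\varphi_N$ are spherical harmonics of the same positive degree, \eqref{eq:wedge} gives
$$\Big\|\sum_ib_i\varphi_i(O\theta_i)\Big\|_2^2\le2\|\Gamma\|\sum_ib_i^2\|\varphi_i(O\theta_i)\|_2^2 .$$
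Summing over the degrees and the coordinates of the $f_i$ proves \eqref{eq:var1}.

For \eqref{eq:var2}, put $h_i(O)=O^{-1}f_i(O\theta_i)$, $F_i=\langle e,h_i\rangle$ and $F=\sum b_iF_i$. We must bound $\|F\|_2^2$. A function $h$ has the form $O^{-1}f(O\theta_i)$ exactly when $h(OV)=V^{-1}h(O)$ for every $V$ fixing $\theta_i$. This property passes to the component $h_{i,\lambda}$ of $h_i$ in each eigenspace. Thus $h_{i,\lambda}=O^{-1}f_{i,\lambda}(O\theta_i)$ with $f_{i,\lambda}$ smooth. The constant component is $\theta_i\,\E\langle d_i,\theta_i\rangle=0$. Differentiating $F_{i,\lambda}=\langle Oe,f_{i,\lambda}(O\theta_i)\rangle$ gives
$$\nabla F_{i,\lambda}=Oh_{i,\lambda}\wedge Oe+\nu_i\wedge O\theta_i,\qquad\text{so that}\quad|\nu_i|\le|\nabla F_{i,\lambda}|+|e||h_{i,\lambda}|.$$
Hence, by \eqref{eq:wedge},
$$\lambda\|F_\lambda\|_2^2\le2|e|^2\Big\|\sum_ib_ih_{i,\lambda}\Big\|_2^2+8\|\Gamma\|\sum_ib_i^2\big(\lambda\|F_{i,\lambda}\|_2^2+|e|^2\|h_{i,\lambda}\|_2^2\big).$$
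Divide by $\lambda\ge n-1$ and sum over $\lambda$. Since $|\sum b_ih_i|=|\sum b_if_i(O\theta_i)|$, the first term is bounded by \eqref{eq:var1}. The others are bounded by \eqref{eq:diag} and $|h_i|\le\ell$.
\end{proof}

\subsection{Comparison of resolvents}
In the rest of this section, expectations are conditional on the labels, on the event that $(u,x)$ is regular. We work at the single real point
$$E=\hat E+\eta,\qquad\eta=N^{-3/5},$$
and write $\cR=(E-\cS)^{-1}$ and $\cR_D=(E-\cS_D)^{-1}$. We first transfer (K1) and (K2) to $\cS$.

\begin{lemma}\label{lem:apriori}
Let $\delta=L^3N^{-1/5}$. W.o.p.,
\begin{equation}\label{eq:form}
(1-\delta)(E-\cS)\preceq E-\cS_{D'}\preceq(1+\delta)(E-\cS),
\end{equation}
and, for all $i,j\le N$,
\begin{equation}\label{eq:good}
\|\Gamma\|\le C,\qquad E-\lambda_j(\cS)\ge c\big(\eta+(j/N)^{2/3}\big),\qquad|\cR_{ii}-\Pi_i|\le C\delta .
\end{equation}
\end{lemma}

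\begin{proof}
The bound on $\Gamma$ follows from $\|G\|\le C\sqrt N$ and $|g_i|\ge c\sqrt N$. By (K2), w.o.p.\ $E-\cG\succeq\eta/2$ and $\cG$ satisfies the second bound in \eqref{eq:good}. The spectral theorem then gives
$$|(E-\cG)^{-1}_{ii}-(E+\ii\eta-\cG)^{-1}_{ii}|\le C|\Imag(E+\ii\eta-\cG)^{-1}_{ii}|.$$
With (K1) and \eqref{eq:sqrt}, this yields $|(E-\cG)^{-1}_{ii}-\Pi_i|\le C\sqrt\eta$. In particular $(E-\cG)^{-1}_{ii}\le C_1$ for a constant $C_1$. It now suffices to prove \eqref{eq:form}.

Let $E'\ge E$ be the smallest number such that $E'-\cS\succeq\eta/4$ and such that $\cR'=(E'-\cS)^{-1}$ has all its diagonal entries at most $2C_1$. It depends only on $\Theta$. We have $\cS_{D'}=(I+H)\cS(I+H)$, where $H=\diag(R_i'/R_0-1)$ is independent of $\Theta$ and has independent centered entries of size $O(L/\sqrt N)$.

Let $b_i$ be the columns of $\cR'^{1/2}$. Then $\cR'^{1/2}H\cR'^{1/2}=\sum H_{ii}b_ib_i^\top$ and $\sum(b_ib_i^\top)^2\preceq2C_1\cR'\preceq C/\eta$. The matrix Hoeffding inequality \cite{Tr} gives
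$$\Prob\big(\|\cR'^{1/2}H\cR'^{1/2}\|>t\mid\Theta\big)\le2N\exp(-ct^2N\eta/L^2).$$
Also $\|\cR'^{1/2}H\cS H\cR'^{1/2}\|\le CL^2/(N\eta)$, and $\cS$ commutes with $\cR'$. So w.o.p.\ \eqref{eq:form} holds with $E'$ in place of $E$. It follows that $E'-\cS\succeq\eta/3$ and $\cR'_{ii}\le(1+\delta)C_1$. Both constraints defining $E'$ are then strict, which forces $E'=E$.
\end{proof}

\begin{proposition}\label{prop:compare}
With probability tending to $1$, $E-\cS_D$ and $E-\cS_{D'}$ are positive definite and, for all $b\in\R^N$, $e\in\R^k$ and $f=\sqrt\eta\,b+xe$,
$$|f^\top(\cR_D-\cR_{D'})f|\le\tfrac12N^{-1/8}|b|^2+N^{-3/8}|e|^2.$$
\end{proposition}

\begin{proof}
We work on the event \eqref{eq:good}, which depends only on $\Gamma$. Put
$$\cP=\cS_D-\cS=A(\Theta^\top D+D^\top\Theta+D^\top D)A .$$

\emph{Step 1: matrix elements of $\cP$.} For a matrix $B$ with rows $B_1,\dots,B_N$, define
$$[B]=\Big(\frac1N\sum_i\big(|B_i|^4+|(\cS B)_i|^4\big)\Big)^{1/4}+\|\mu AB\|_\HS .$$
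Note that $\|B\|_\HS^2\le N[B]^2$. Let $B,B'$ be $\Gamma$-measurable. Apply Lemma \ref{lem:var} to the columns of $AB$ and $AB'$, with $\ell=CL/\sqrt N$, and sum over the columns. The last term of \eqref{eq:var2} becomes $\ell^2\sum_i|B_i|^2|(\cS B')_i|^2$. We obtain
$$\E\big[\|DAB\|_\HS^2\mid\Gamma\big]\le CL^2[B]^2,\quad \E\big[\|B'^\top A\Theta^\top DAB\|_\HS^2\mid\Gamma\big]\le CL^2[B]^2[B']^2 .$$
By Markov's inequality,
\begin{equation}\label{eq:bilinear}
\|B'^\top\cP B\|_\HS\lesssim[B][B'].
\end{equation}

\emph{Step 2: bounds on $[B]$.} The law of $\Gamma$ and the event \eqref{eq:good} are invariant under conjugation by a diagonal matrix of signs. We may therefore average over independent uniform signs.

Let $B$ be a function of $\cS$ with $B^2\preceq C\cR$. Then $|B_i|^2\le C$ and $|(\cS B)_i|\le C|B_i|$. The sign average of $\|\mu AB\|_\HS^2$ is $\sum a_i^2|\mu_i|^2|B_i|^2$. Hence $[B]\lesssim(\tr B^2/N)^{1/4}$. Let $\cR_+=(E+N^{-1/8}-\cS)^{-1}$. By \eqref{eq:good}, $\tr\cR^2\le CN\eta^{-1/2}$ and $\tr(\cR-\cR_+)\le CN^{15/16}$. Since $(\cR^{1/2}-\cR_+^{1/2})^2\preceq\cR-\cR_+$, we get
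\begin{equation}\label{eq:brackets}
[\cR^{1/2}]+[\cR_+^{1/2}]\lesssim1,\quad[\cR^{1/2}-\cR_+^{1/2}]\lesssim N^{-1/64},\quad[\sqrt\eta\,\cR]\lesssim N^{-3/40}.
\end{equation}

We claim that also
\begin{equation}\label{eq:Rx}
[\cR x]\lesssim N^{-1/5}.
\end{equation}
We have $\sum_j\cR_{ij}^2|x_j|^2\le CL^2/(N\eta)$, and the same bound holds for $\cS\cR$. Khintchine's inequality then bounds the first term of $[\cR x]$. The second term is the norm of $\sum_{i,j}a_i\cR_{ij}\mu_ix_j^\top$. The part $i\ne j$ has mean square at most $CL^4N^{-2}\tr\cR^2\le CL^4N^{-7/10}$ over the signs. The part $i=j$ is $\lesssim N^{-1/5}$, by \eqref{eq:good} and Lemma \ref{lem:labels}(c). This proves \eqref{eq:Rx}.

\emph{Step 3: invertibility.} The matrix $\cT=\cR^{1/2}\cP\cR^{1/2}$ need not be small, but it stays below $1$. Put $t=L^{-2}$. Since $D^\top D\succeq0$, Lemma \ref{lem:labels}(d) gives
$$(1+t)\cP\preceq\cS_{(1+t)D}-\cS\preceq\cR_+^{-1}.$$
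Thus $\cR_+^{1/2}\cP\cR_+^{1/2}\preceq(1+t)^{-1}$. By \eqref{eq:bilinear} and \eqref{eq:brackets}, the distance from this matrix to $\cT$ is $\lesssim N^{-1/64}$. So $I-\cT\succeq t/4$ with probability tending to $1$. In particular $E-\cS_D\succ0$.

\emph{Step 4.} We use the identity
$$\cR_D-\cR=\cR\cP\cR+\cR\cP\cR^{1/2}(I-\cT)^{-1}\cR^{1/2}\cP\cR .$$
For $B,B'\in\{\sqrt\eta\,I,\ x\}$, Steps 1 to 3 give $\|B'^\top(\cR_D-\cR)B\|\lesssim[\cR B][\cR B']$. With probability tending to $1$ we thus have, for all $b$ and $e$,
$$|f^\top(\cR_D-\cR)f|\le L^C\big(N^{-3/40}|b|+N^{-1/5}|e|\big)^2 .$$
The same proof applies to $D'$. In that case $\mu$ is replaced by $0$, and Step 3 by \eqref{eq:form}. We conclude because $3/20>1/8$ and $2/5>3/8$.
\end{proof}

\subsection{End of the proof}
Let $0\le h\le2\eta$ and $B=[\sqrt h\,I,\ x]$. By \eqref{eq:inertia},
$$\#(\cS_D+xx^\top,E-h)=n_-(I-B^\top\cR_DB).$$
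By Proposition \ref{prop:compare}, $I-B^\top\cR_DB$ lies between the two matrices
$$\diag\big((1\pm N^{-1/8})I_N,\ (1\pm N^{-3/8})I_k\big)-B^\top(E-\cG)^{-1}B .$$
Using \eqref{eq:inertia} again, $\#(\cS_D+xx^\top,E-h)$ lies between the two numbers
$$\#\Big(\cG+\frac{xx^\top}{1\pm N^{-3/8}},\ E-\frac h{1\pm N^{-1/8}}\Big).$$
The threshold $E-h$ has moved by $O(\eta N^{-1/8})=o(N^{-2/3})$. The rescaling of $x$ changes $\hat\Omega$ by $O(N^{1/3-3/8})=o(1)$. Since $G$ is independent of the labels, Proposition \ref{prop:fixed} applies conditionally to both bounds. By Lemma \ref{lem:labels}(a) it gives the same limit for both, jointly at finitely many thresholds. Lemma \ref{lem:labels}(b) allows us to replace $(n,\hat E,\hat\sigma)$ by $(p,E_N,\sigma)$. This proves Theorem \ref{thm:gauss}. \qed

\section{The case of a fixed rank $k$}\label{sec:fixed}

We prove Proposition \ref{prop:fixed}. After a rotation of $\R^k$, the matrix $\hat\Omega$ is diagonal with increasing entries. For $\zeta=\hat E+\hat\sigma n^{-2/3}t$, define
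$$F(t)=\hat\beta n^{1/3}\hat s\hat E\;\hat\Sigma^{-1/2}\big(I-x^\top(\zeta-\cG)^{-1}x\big)\hat\Sigma^{-1/2}-\hat\Omega .$$
For real $t$ different from the $\chi_j$, \eqref{eq:inertia} gives
\begin{equation}\label{eq:count}
\#(\cG+xx^\top,\zeta)=\#\{j:\chi_j>t\}+n_-(\hat\Omega+F(t)).
\end{equation}
Let $\psi_j$ be the unit eigenvectors of $\cG$ and $\phi_j=\hat s(n\hat E)^{1/2}\hat\Sigma^{-1/2}x^\top\psi_j$. Then
\begin{equation}\label{eq:poles}
F(t)-F(t')=\sum_j\phi_j\phi_j^\top\Big(\frac1{\chi_j-t}-\frac1{\chi_j-t'}\Big).
\end{equation}
We show that $F$ has a limit in law which does not depend on $(u,x)$. This limit is a matrix version of the Airy--Green function of \cite{BGS}.

\begin{lemma}\label{lem:vectors}
For fixed $J$ and a suitable choice of the signs of the $\psi_j$, the vectors $\phi_1,\dots,\phi_J$ converge in law, jointly with $(\chi_j)$, to i.i.d.\ $\mathcal N(0,I_k)$ vectors independent of the limit of $(\chi_j)$.
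\end{lemma}

\begin{proof}
Let $B$ be a deterministic diagonal matrix with $\|B\|\le CL^2$. Put
$$\langle B\rangle=\frac1{N\hat E}\sum_i\frac{u_iB_{ii}}{(1-\hat\gamma\hat su_i)^2},\qquad h=\pm N^{-1/3}.$$
The weights $u_i/(1-hB_{ii})$ still satisfy item (3). Evaluating their function $z$ at $\hat s$ shows that their edge is at most $\hat E(1+h\langle B\rangle)+Ch^2L^4$. By (K2) for these weights, w.o.p.
$$\cG\preceq\big(\hat E(1+h\langle B\rangle)+N^{-2/3+\epsilon}\big)(I-hB).$$
Every unit vector $\psi$ in the span of $\psi_1,\dots,\psi_J$ has $\psi^\top\cG\psi\ge\hat E-N^{-2/3+\epsilon}$. Hence $h(\psi^\top B\psi-\langle B\rangle)\le CN^{-2/3+\epsilon}$. Using both signs of $h$ and polarizing, we get w.o.p.
\begin{equation}\label{eq:que}
|\psi_j^\top B\psi_{j'}-\delta_{jj'}\langle B\rangle|\le N^{-1/4},\qquad j,j'\le J .
\end{equation}
When $B$ has a single nonzero entry, this gives $\max_i\psi_j(i)^2\le2N^{-1/4}$.

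Conjugating $\cG$ by independent uniform signs $\varepsilon_i$ preserves its law and its eigenvalues. It turns $x^\top\psi_j$ into $\sum_i\varepsilon_ix_i\psi_j(i)$. Condition on the matrix before conjugation. Take for $B_{ii}$ a fixed entry of $Nx_ix_i^\top$ in \eqref{eq:que}. This shows that the conditional covariance of $\phi_j$ and $\phi_{j'}$ tends to $\delta_{jj'}I_k$. The summands of $\phi_j$ are $O(LN^{-1/8})$, so Lindeberg's theorem applies.
\end{proof}

To control the terms $j>J$ in \eqref{eq:poles}, we need a local law without the factor $N^\epsilon$. We derive it from a loop equation, as is done for $\beta$-ensembles in \cite{BMP}.

\begin{lemma}\label{lem:sharp}
There is $C$ such that, for every fixed $y\ge1$,
$$\limsup_N\E\big\|F(\ii y)-\sqrt{\ii y}\,I\big\|^2\le Cy^{-1/2}.$$
\end{lemma}

\begin{proof}
Here $\eta=\hat\sigma n^{-2/3}y$ and $\zeta=\hat E+\ii\eta$. Write $S=\frac1NGUG^\top$, $T=(S-\zeta)^{-1}$, $\cR=(\zeta-\cG)^{-1}$, $\Lambda=|m_N-m|$ and $\Upsilon=\sqrt\eta+\Lambda$. By (K1), w.o.p.\ $\Lambda\le N^{-1/4}$, $|\cR_{ii}|\le C$ and $\|S\|\le C$. All quantities below have polynomially bounded moments, so the complementary event can be neglected.

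Consider the function
$$P(\mathsf m)=\mathsf m\,(\zeta-\hat z(-\mathsf m))=1+\zeta\mathsf m-\frac1N\sum_iu_i\mathsf m\,h_i(\mathsf m),\qquad h_i(\mathsf m)=\frac1{1+\hat\gamma u_i\mathsf m}.$$
Near $-\hat s$ it has exactly two zeros, $-\hat s\pm\hat\sigma^{-3/2}\sqrt{\ii\eta}+O(\eta)$. One is $m$, and the other has imaginary part at most $-c\sqrt\eta$. Since $m_N\in\C^+$,
\begin{equation}\label{eq:stab}
|P(m_N)|\asymp\Lambda\Upsilon,\qquad|P'(m_N)|+\Imag m_N\le C\Upsilon .
\end{equation}
From now on $P$, $h_i$ and their derivatives are evaluated at $m_N$. With $Q_i=u_ig_i^\top Tg_i/N$, the identity $1+\zeta m_N=\frac1n\sum Q_i$ gives
$$P=\frac1n\sum_ih_i\big(Q_i-\hat\gamma u_im_N(1-Q_i)\big).$$
Multiply by $\bar P$ and integrate by parts in $g_i$ in the first $Q_i$. The term $\hat\gamma u_im_N(1-Q_i)$ cancels, and we are left with
$$\E|P|^2=-\sum_i\frac{u_i^2}{nN^2}\,\E\Big[h_i\bar P\,g_i^\top T^2g_i+\frac2n\Big(h_i'\bar P\,g_i^\top T^3g_i+h_i\overline{P'}\,g_i^\top T\bar T^2g_i\Big)\Big].$$
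For $l=2,3$ we have $\frac1N\sum u_i^2g_i^\top|T|^lg_i\le C\tr(S|T|^l)\le Cn\eta^{1-l}\Imag m_N$. Hence
$$\E|P|^2\le C\,\E\Big[\frac{|P|\Upsilon}{N\eta}+\frac{\Upsilon^2}{(N\eta)^2}\Big].$$
By Young's inequality and \eqref{eq:stab}, $\E[\Lambda^2\Upsilon^2]\le C(N\eta)^{-2}\E\Upsilon^2$. The variables $\Lambda^2$ and $\Upsilon^2$ are increasing functions of $\Lambda$, so they are positively correlated. We conclude that $\E\Lambda^2\le C(N\eta)^{-2}$.

Let $T^{(i)}$ be the resolvent with $g_i$ removed, and $\Pi_i(\zeta)=[\zeta(1+\hat\gamma mu_i)]^{-1}$. Schur's formula reads $\cR_{ii}=[\zeta(1+u_ig_i^\top T^{(i)}g_i/N)]^{-1}$. Therefore
$$|\cR_{ii}-\Pi_i(\zeta)|\le C|g_i^\top T^{(i)}g_i/N-\hat\gamma m|.$$
The conditional variance of $g_i^\top T^{(i)}g_i$ is $2\Imag\tr T^{(i)}/\eta$, and $|\tr T^{(i)}-\tr T|\le C/\eta$. Since $N\eta^{3/2}\ge c$, it follows that
$$\E|\cR_{ii}-\Pi_i(\zeta)|^2\le\frac C{N\sqrt\eta},\qquad\E|\Imag\cR_{ii}|\le C\sqrt\eta .$$
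For the off-diagonal entries we average over signs and use $\sum_j|\cR_{ij}|^2=|\Imag\cR_{ii}|/\eta$:
$$\E\Big\|\sum_{i\ne j}\cR_{ij}x_ix_j^\top\Big\|_\HS^2\le2\sum_{i,j}|x_i|^4\,\E|\cR_{ij}|^2\le\frac C{N\sqrt\eta}.$$
As $\sum|x_i|^2\le C$, we get $\E\|x^\top\cR x-\sum\Pi_i(\zeta)x_ix_i^\top\|^2\le Cn^{-2/3}y^{-1/2}$. Finally, \eqref{eq:sqrt} gives
$$\sum_i(\Pi_i-\Pi_i(\zeta))x_ix_i^\top=\frac{\sqrt{\ii y}}{\hat\beta n^{1/3}\hat s\hat E}\,\hat\Sigma+O(\eta).\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
We discard the at most countably many real $t$ which belong to the Airy$_1$ process with positive probability. Use \eqref{eq:poles} with $t'=\ii y$, and let $y'\ge1+2|t|$. On the event $\chi_J\le-y'$, the terms $j>J$ have total norm at most
$$4|t-\ii y|\sum_j\frac{|\phi_j|^2}{\chi_j^2+y'^2}=4|t-\ii y|\,\frac{\tr\Imag F(\ii y')}{y'} .$$
By Lemma \ref{lem:sharp}, the last fraction has mean $O(y'^{-1/2})$ for large $N$. By (K3), the event $\chi_J\le-y'$ has probability close to $1$ for large $J$ and $N$. Applying Lemma \ref{lem:sharp} also at $\ii y$, we find that
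$$F(t)-\sqrt{\ii y}\,I-\sum_{j\le J}\phi_j\phi_j^\top\Big(\frac1{\chi_j-t}-\frac1{\chi_j-\ii y}\Big)\longrightarrow0$$
in probability, as $N\to\infty$, then $J\to\infty$, then $y\to\infty$.

For fixed $J$ and $y$, the approximating sum converges in law by (K3) and Lemma \ref{lem:vectors}. By completeness of the Prokhorov metric, $F$ converges in finite-dimensional distributions, jointly with $(\chi_j,\phi_j)$, to a limit $F_\infty$. The joint law depends only on $k$. The approximation also shows that a principal $r\times r$ block of $F_\infty$ has, jointly with $(\chi_j)$, the law obtained for $k=r$. We keep the notation $\chi_j,\phi_j$ for the limits. Let $\Phi(t)$ be the block of $F_\infty(t)$ with indices $q+1,\dots,q+r$, plus $\diag(\omega_{q+1},\dots,\omega_{q+r})$.

We check that $\Phi(t)$ is a.s.\ invertible, except for countably many $t$. Suppose that $t'<t$ and that $[t',t]$ contains no $\chi_j$. Then all terms of \eqref{eq:poles} are nonnegative. Since $\phi_1,\dots,\phi_k$ span $\R^k$, we get $\Phi(t)\succ\Phi(t')$ a.s. So among any finite set of points of $[-b,b]$, at most $r(1+\#\{j:\chi_j\ge-b\})$ make $\Phi$ singular. This bound has finite mean. The probabilities $\Prob(\det\Phi(t)=0)$ are therefore summable over $t\in[-b,b]$, which proves the claim.

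For the remaining $t$, take the Schur complement in \eqref{eq:count} with respect to the diverging entries of $\hat\Omega$. We obtain, jointly for finitely many $t$,
\begin{equation}\label{eq:limit}
\#(\cG+xx^\top,\zeta)\ \Longrightarrow\ q+\#\{j:\chi_j>t\}+n_-(\Phi(t)).
\end{equation}
Apart from the term $q$, the law of the right side depends only on $\omega_{q+1},\dots,\omega_{q+r}$.

It remains to identify this law when $r\ge1$. Take $k=r$, $u_i=1$ and $x_i=X_i/\sqrt N$. Here the $X_i\sim\mathcal N(0,\diag(l_j))$ are i.i.d.\ and independent of $G$, and the $l_j$ are given by \eqref{eq:spike} for these $r$ parameters. Then
$$\Pi_i=\frac1{1+\sqrt{\hat\gamma}},\quad \hat s\hat E=\frac{1+\sqrt{\hat\gamma}}{\sqrt{\hat\gamma}},\quad\hat\beta^3=1+\sqrt{\hat\gamma},\quad\hat\Sigma=x^\top x,$$
so $\hat\Omega\to\diag(\omega_{q+1},\dots,\omega_{q+r})$ in probability. Thus \eqref{eq:limit} holds conditionally on $x$, without the term $q$. On the other hand, $\cG+xx^\top$ has the nonzero eigenvalues of the spiked Wishart matrix which defines $\cA(\omega_{q+1},\dots,\omega_{q+r})$, and the scalings agree. The right side of \eqref{eq:limit} is therefore $q$ plus the counting function of this process.
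\end{proof}

We end this section by deducing Theorem \ref{thm:count} from Theorem \ref{thm:uni}. The argument sharpens the Cauchy--Schwarz bound of \cite{P}.

\begin{proof}[Proof of Theorem \ref{thm:count}]
Let $\kappa_k$ be the $k$-th largest eigenvalue of $K$, so that $\rho_k(s_*)-z_*=(\kappa_k-1)/s_*$. The function $\rho_k$ is Lipschitz and $z$ is uniformly convex. By Theorem \ref{thm:uni}, $\lambda_k-z_*\to0$ if $\limsup\kappa_k\le1$, while $\lambda_k$ separates from $z_*$ if $\liminf\kappa_k>1$.

(i) Let $\pi$ project on the first $k$ eigenvectors of $K$. Since $v\ge0$ and $\E v^2=1/\gamma$,
$$\kappa_k\le\tfrac1k\tr(\pi K)\le\E\big[v\,(|\pi Y|^2/k-1)_+\big]\le\sqrt{\gamma_k^*/\gamma}.$$
This gives both assertions.

(ii) Put $V(t)=c_\epsilon\big(\epsilon+\min\{(t-1)_+,1/\epsilon\}\big)$, where $c_\epsilon>0$ is chosen so that $\gamma_\infty\E V(\chi_k^2/k)^2=1$. Let $g=V/(1+\gamma_\infty V)$. Then item (3) holds with $s_*\to1$, and $\kappa_k\to\E[V(\chi_k^2/k)(\chi_k^2/k-1)]$. As $\epsilon\to0$, this limit tends to $\sqrt{\gamma_k^*/\gamma_\infty}>1$.
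\end{proof}

\section{Universality of the outlier equation}\label{sec:uni}

We now prove Theorem \ref{thm:uni}. By the Hanson--Wright inequality, the vector $y=Y$ satisfies
\begin{equation}\label{eq:qf}
\E|y^\top By-\tr B|^l\le C_l\|B\|_\HS^l\qquad\text{for all $l\ge1$ and all symmetric $B$.}
\end{equation}

\subsection{Two preliminary lemmas}
The first lemma adds the samples one at a time below a moving barrier. The method comes from \cite{BSS} and was applied to the Marchenko--Pastur edges in \cite{CT}. Here the barrier is a matrix, and the resulting bound is in the spirit of Lehner's formula \cite{Le}.

\begin{lemma}\label{lem:barrier}
Let $(w_i,y_i)$ be i.i.d.\ copies of $(w,y)$, where $y\in\R^n$, $n\le p$, satisfies \eqref{eq:qf}. Assume items (2) and (3), and put $K_y=\E[v(yy^\top-I)]$. Then $\|K_y\|_\HS\le C$ and, with probability tending to $1$,
$$\frac1N\sum_{i=1}^Nw_iy_iy_i^\top\preceq z_*+\frac1{s_*}\big(K_y-\tfrac34\big)_++CN^{-1/7}.$$
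\end{lemma}

\begin{proof}
The first claim follows from $\tr(K_yB)=\E[v(y^\top By-\tr B)]$. Put
$$\delta=N^{-1/7},\quad\tilde w=\frac w{1-(\gamma s_*+2\delta)w},\quad Q=\E[\tilde wyy^\top],\quad H_0=\frac{I-\min(K_y,3/4)}{s_*}.$$
Then $H_0\succeq c$ and $\tr H_0^{-1}\le\gamma s_*N+C\sqrt N$. Moreover, in operator norm,
$$H_0+Q=z_*+s_*^{-1}(K_y-3/4)_++O(\delta).$$

We construct matrices $H_j\succ0$ with $\|H_j^{-1}\|_\HS\le N^{2/3}$. Given $H_{j-1}$, let $T_j=(H_{j-1}+Q/N)^{-1}\preceq H_{j-1}^{-1}$. We stop if
$$\tr H_{j-1}^{-1}>(\gamma s_*+\delta)N\qquad\text{or}\qquad y_j^\top T_jy_j>(\gamma s_*+2\delta)N .$$
If the first inequality fails, the second has conditional probability $O(N^{-2})$, by \eqref{eq:qf}. If we do not stop, then $T_j^{-1}-w_jy_jy_j^\top/N\succ0$, and we set
$$H_j=T_j^{-1}-w_jy_jy_j^\top/N+t_jI,$$
where $t_j\ge0$ is the smallest number for which $\|H_j^{-1}\|_\HS\le N^{2/3}$.

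During the shift by $t_j$, the trace of the inverse decreases at rate at least $N^{4/3}$. By convexity, $\tr T_j\le\tr H_{j-1}^{-1}-\tr(T_j^2Q)/N$. Together with the Sherman--Morrison formula, this gives
$$\tr H_j^{-1}+N^{4/3}t_j\le\tr H_{j-1}^{-1}+\frac1N\big(\tilde w_j\,y_j^\top T_j^2y_j-\tr(T_j^2Q)\big).$$
The last terms, set to zero after the step at which we stop, are martingale differences. Their variance is at most $C(\tr T_j^2/N)^2\le CN^{2/3}$. By Doob's inequality, their partial sums are uniformly $O_P(N^{5/6})=o_P(\delta N)$. So with probability tending to $1$ we never stop, and $\sum t_j\le CN^{-1/3}$. The lemma follows from
$$0\prec H_N=H_0+Q+\sum_jt_j-\frac1N\sum_jw_jy_jy_j^\top.\qedhere$$
\end{proof}

Let $\Delta=s_*^{-1}(K-3/4)_+$, which has bounded rank and norm, and $M^\circ=M_N-\Delta$. By Lemma \ref{lem:barrier}, $M^\circ\preceq z_*+o_P(1)$. Since $\rho$ is increasing, we also have $\rho(s)-\Delta\preceq z_*$ for $s\le s_*$.

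Passing to subsequences, we may assume that the law of $w$ converges. Let $m$ be the Stieltjes transform of the Marchenko--Pastur law associated with $w$ and $\gamma$. The upper edge of this law is $z_*$, and $m(z(s))=-s$ for $s<s_*$; see \cite{SC}. By item (3), $z_*$ tends to the upper edge of the limiting law. The spectral measure of $M_N$ converges in probability to that law by \cite[Theorem 7]{P}. The proof given there uses only \eqref{eq:qf}, the independence of the pairs and $0\le w\le C$. In particular, for fixed $j$,
\begin{equation}\label{eq:lower}
\lambda_j\ge z_*-o_P(1).
\end{equation}

\begin{lemma}\label{lem:iso}
Fix $\epsilon>0$, and let $E=z(s)$ with $s<s_*$ and $z_*+\epsilon\le E\le C$. For deterministic unit vectors $e,f$,
$$f^\top(E-M^\circ)^{-1}e-f^\top(E-\rho(s)+\Delta)^{-1}e\to0\quad\text{in probability.}$$
\end{lemma}

\begin{proof}
Let $\zeta=E+\ii\eta$ with $\eta>0$ fixed. Put $T=(M^\circ-\zeta)^{-1}$ and $\Pi=(\rho(-m)-\Delta-\zeta)^{-1}$. Then $\|\Pi\|\le1/\eta$, because $\Imag\rho(-m)\preceq0$, and
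$$T-\Pi=\Pi(\rho(-m)-M_N)T .$$
Let $T^{(1)}$ be the resolvent without the first sample, and $b=1+w_1Y_1^\top T^{(1)}Y_1/N$. The variable $b^{-1}=1-w_1Y_1^\top TY_1/N$ has bounded moments. So do the linear forms in $Y_1$ with bounded coefficient vectors independent of $Y_1$. By the Sherman--Morrison formula, $\E|f^\top(T-T^{(1)})e|^2=O(N^{-2})$. The Efron--Stein inequality then gives $\operatorname{Var}(f^\top Te)=O(1/N)$.

By \eqref{eq:qf} and the convergence of the spectral measure, $b-(1+\gamma w_1m)$ tends to $0$ in every $L^l$. Hence
\begin{align*}
\E f^\top\Pi M_NTe&=\E\big[b^{-1}w_1(f^\top\Pi Y_1)(Y_1^\top T^{(1)}e)\big]\\
&=f^\top\Pi\rho(-m)\,\E[T^{(1)}]e+o(1)=f^\top\Pi\rho(-m)\,\E[T]e+o(1).
\end{align*}
Thus $f^\top(T-\Pi)e\to0$ in probability. Since $M^\circ$ and $\rho(s)-\Delta$ are at most $z_*+o_P(1)$, both $T$ and $\Pi$ are within $O(\eta)$ of their values at $\eta=0$. We let $\eta\to0$.
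\end{proof}

\subsection{Counting argument and conclusion}
\begin{proof}[Proof of Theorem \ref{thm:uni}]
Let $E=z(s)$ be as in Lemma \ref{lem:iso}. By \eqref{eq:inertia}, with probability tending to $1$,
$$\#(M_N,E)=n_-\big(I-\Delta^{1/2}(E-M^\circ)^{-1}\Delta^{1/2}\big).$$
Apply Lemma \ref{lem:iso} on the range of $\Delta$, and then \eqref{eq:inertia} again. For any fixed small $\delta>0$, we find that $\#(M_N,E)$ lies between the two numbers $n_-(E-\rho(s)+\Delta-\Delta/(1\pm\delta))$. Hence, with probability tending to $1$,
\begin{equation}\label{eq:sandwich}
\#(\rho(s),E+\epsilon/2)\le\#(M_N,E)\le\#(\rho(s),E-\epsilon/2).
\end{equation}

Let $\lambda^*$ be the minimum in the theorem, attained at $s_j$. On $(0,s_*]$, $z$ decreases and $\rho_j$ increases. Take first $E=z(s)=\lambda^*+\epsilon$. Then $s<s_j$, so $\rho_j(s)\le E-\epsilon$, and \eqref{eq:sandwich} gives $\lambda_j\le\lambda^*+\epsilon$.

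If $\lambda^*\ge z_*+2\epsilon$, take $E=z(s)=\lambda^*-\epsilon$. The definition of $\lambda^*$ forces $\rho_j(s)\ge E+\epsilon$, and \eqref{eq:sandwich} gives $\lambda_j>\lambda^*-\epsilon$. If $\lambda^*<z_*+2\epsilon$, then \eqref{eq:lower} gives $\lambda_j\ge\lambda^*-3\epsilon$. All these bounds hold with probability tending to $1$, and $\epsilon$ is arbitrary.
\end{proof}

\end{document}
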